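\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}
\title{Share Isolation and the Convergence Exponent of the Capacity of $X$-Secure $T$-Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $X$-secure $T$-private information retrieval (XSTPIR), one of $K$ messages is fetched from $N$ servers. No $X$ servers may learn anything about the data, and no $T$ servers may learn anything about which message is wanted. For $N>X+T$, Jia, Sun and Jafar proved that the capacity tends to $1-(X+T)/N$ as $K\to\infty$. We find the exact exponent of this convergence in their model, where storage and message length are unrestricted. For all fixed $X,T\ge1$ and $N>X+T$, the capacity exceeds its limit by at least $cK^{-T}\left(T/(N-X)\right)^K$, where $c>0$ does not depend on $K$. This matches the excess allowed by their converse up to a factor $O(K^T)$, and it remains true under symmetric security. The schemes rest on a construction that we call share isolation. It separates the additive shares of the data, so that the side information gain of ordinary $T$-private retrieval can be collected on each share individually.
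\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user read one of $K$ messages held by $N$ servers while hiding which one. In the $X$-secure $T$-private version (XSTPIR), the choice must be hidden from every coalition of $T$ servers, and the messages themselves from every coalition of $X$ servers. The capacity $C(N,K,X,T)$ is the supremum of the number of message symbols recovered per downloaded symbol.

Without security, the capacity is known for every $K$. Sun and Jafar \cite{SJ,SJT} showed that for $T<N$,
\begin{equation}
C(N,K,0,T)=\frac{1-T/N}{1-(T/N)^K}.
\end{equation}
With security, the main theorem of Jia, Sun and Jafar \cite[Theorem 3]{JSJ} gives its limit. For $N>X+T$,
\begin{equation}\label{eq:limit}
\lim_{K\to\infty}C(N,K,X,T)=C_\infty\triangleq 1-\frac{X+T}{N}.
\end{equation}
For finite $K$, Lemma 6 and Theorem 1 of the same paper give
\begin{equation}\label{eq:old}
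\frac{C_\infty}{1-q^{-(N-X-T)K}}\;\le\; C(N,K,X,T)\;\le\;\overline{C}(K)\triangleq\frac{C_\infty}{1-\left(\frac{T}{N-X}\right)^K},
\end{equation}
where $q\ge 2N-X-T$ is the field size of their cross subspace alignment scheme. They showed that the upper bound is attained when $N=3$ and $X=T=1$, and suggested that it might always be. In general, however, the two sides of \eqref{eq:old} approach $C_\infty$ with different exponents. For $(N,X,T)=(4,1,2)$, they place the excess $C-C_\infty$ between the orders $5^{-K}$ and $(2/3)^K$.

Later work has extended XSTPIR to coded storage \cite{JJmds}, graph based storage \cite{JJgraph}, algebraic curves \cite{MKH,GFXW} and asymmetric security patterns \cite{NVU,NU}. The capacity for finite $K$ is recorded as open in \cite{ANVU,NU}. For $X\ge1$ and $T\ge2$, we know of no earlier scheme that attains the exponent of the upper bound.

Our main result is that this exponent is the true one. For fixed $X,T\ge1$ and $N>X+T$, we sharpen \eqref{eq:limit} to
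\begin{equation}
C(N,K,X,T)=1-\frac{X+T}{N}+\left(\frac{T}{N-X}\right)^{K+O(\log K)}.
\end{equation}
We also give an explicit achievable rate for every $K$, and show that both results hold when the user must learn nothing beyond the desired message. The exact capacity for finite $K$ is not determined here. Section \ref{sec:results} states the results and explains the idea behind them.

Several ingredients come from earlier work. The converse is that of \cite{JSJ}. The storage is the replicated secret sharing of Ito, Saito and Nishizeki \cite{ISN}. Using one linear code to collect a sum of data held by different sets of servers appears in the work of Jia and Jafar \cite{JJgraph} and, for replicated shares, of Fosli, Ishai, Kolobov and Wootters \cite{FIKW}. The component called a cube below is a rearrangement of the $T$-private scheme of \cite{SJT}, including its use of random full rank matrices. It is also related to the lifting of D'Oliveira and El Rouayheb \cite{DE}. The new components are the trees and the core, which convert savings on individual shares into a saving in download.

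\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and
\[
M=N-X,\qquad E=N-X-T,\qquad \rho=T/M .
\]
The letter $\cM$ always denotes an $M$-element subset of $[N]$. A set used as a subscript selects the corresponding variables, or rows of a matrix. A matrix with $N$ rows is \emph{supported on} $\cM$ if its rows outside $\cM$ are zero. The symbol $\delta_{k\theta}$ equals $1$ if $k=\theta$ and $0$ otherwise.

\section{XSTPIR: Problem Statement}

We use the model of \cite{JSJ}. The messages $W_1,\dots,W_K$ are independent and uniform on $\F^L$, where the scheme may choose $L$ and $q$. Server $n$ stores $S_n$, whose size is not restricted. Together the stored variables determine the messages, and they satisfy
\begin{align}
\text{[$X$-Security]}&& I(S_{\mathcal X};W_{[K]})&=0 &&\text{whenever }|\mathcal X|=X.
\end{align}
The desired index $\theta$ is uniform on $[K]$. The user sends a query $Q_n$ to Server $n$. The pair $(\theta,Q_{[N]})$ is independent of $S_{[N]}$, and
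\begin{align}\label{eq:privacy}
\text{[$T$-Privacy]}&& I(Q_{\cT},S_{\cT};\theta)&=0 &&\text{whenever }|\cT|=T.
\end{align}
Because of this independence, \eqref{eq:privacy} holds as soon as the distribution of $Q_\cT$ is the same for every value of $\theta$. Server $n$ returns an answer $A_n$ determined by $(Q_n,S_n)$, and we require
\begin{align}
\text{[Correctness]}&& H(W_\theta\mid A_{[N]},Q_{[N]},\theta)&=0.
\end{align}
If $D$ is the expected number of downloaded symbols of $\F$, the rate is $L/D$. The capacity $C(N,K,X,T)$ is the supremum of the rates of all such schemes, linear or not.

\section{Convergence of the Capacity: Results and Observations}\label{sec:results}

\subsection{Results}

We begin with an explicit rate.

\begin{theorem}\label{thm:explicit}
Let $X,T,K\ge1$ and $N>X+T$. Put
\begin{equation}
\beta=(X+1)EK,\qquad B=\sum_{j=0}^{M-2}\beta^j+\beta^{M-1}\rho^{-K}.
\end{equation}
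Then
\begin{equation}
C(N,K,X,T)\ge\frac{N-X-T}{N-1/B}.
\end{equation}
This rate is achieved over every field of size $q\ge N$, by a linear scheme whose answers have fixed lengths.
\end{theorem}

The proof is in Section \ref{sec:explicit}. The rate exceeds $C_\infty$ by $E/(N(NB-1))$, which has order $K^{-(M-1)}\rho^K$. This already identifies the exponent. Replacing the top levels of the construction lowers the degree of the polynomial factor to $T$, whatever the number of servers, and gives our main theorem.

\begin{theorem}\label{thm:main}
Let $X,T\ge1$ and $N>X+T$. There is a constant $c=c(N,X,T)>0$ such that for every $K\ge1$,
\begin{equation}\label{eq:main}
\frac{c}{K^T}\left(\frac{T}{N-X}\right)^K\le C(N,K,X,T)-\left(1-\frac{X+T}{N}\right)\le\left(\frac{T}{N-X}\right)^K .
\end{equation}
Consequently,
\begin{equation}\label{eq:exponent}
\lim_{K\to\infty}-\frac1K\log\big(C(N,K,X,T)-C_\infty\big)=\log\frac{N-X}{T}.
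\end{equation}
\end{theorem}

The proof is in Section \ref{sec:main}. The upper bound follows from \eqref{eq:old}, since
\begin{equation}\label{eq:upper}
\overline C(K)-C_\infty=\frac EN\cdot\frac{\rho^K}{1-\rho^K}\le\frac EN\cdot\frac{\rho^K}{1-\rho}=\frac MN\rho^K .
\end{equation}
The lower bound is new. Combined with \eqref{eq:upper}, it gives
\begin{equation}
\overline C\Big(K+\big\lceil\log_{1/\rho}(K^T/c)\big\rceil\Big)\le C(N,K,X,T)\le\overline C(K).
\end{equation}
Thus the formula suggested in \cite{JSJ} is correct up to a shift of $O(\log K)$ in the number of messages.

\subsection{Observations}

\subsubsection{Security and Privacy Have Different Costs}

The limit $C_\infty$ depends on $X$ and $T$ only through their sum. The exponent $\log(1+E/T)$ distinguishes them. If $X+T=X'+T'<N$, all four thresholds are positive, and $T>T'$, then \eqref{eq:main} gives
\[
C(N,K,X,T)>C(N,K,X',T')\quad\text{for all sufficiently large }K.
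\]
The exponent is also exactly that of $T$-private retrieval from $N-X$ servers with no security constraint.

Our schemes are designed to attain this exponent, and their absolute gain over $C_\infty$ is small. They use messages of length exponential in $K$ and store $\binom{N-1}{X}KL$ symbols per server. For small $K$, simpler schemes such as downloading everything can have higher rate. For $N=3$ and $X=T=1$, the exact result of \cite{JSJ} is stronger than \eqref{eq:main}.

\subsubsection{Symmetric Security}

Suppose we also require
\begin{align}\label{eq:sym}
\text{[Sym-Security]}&& I(W_{[K]};A_{[N]}\mid Q_{[N]},W_\theta,\theta)&=0,
\end{align}
and call the resulting capacity $C_{\rm sym}(N,K,X,T)$. The results of \cite{JSJ} on this problem cover $T=1$, and the general case is posed there as open. The rate $C_\infty$ is known to be achievable for all $T$; see \cite[Theorem 1]{ANVU}.

\begin{corollary}\label{cor:sym}
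For $X,T\ge1$ and $N>X+T$, Theorems \ref{thm:explicit} and \ref{thm:main} hold with $C_{\rm sym}$ in place of $C$.
\end{corollary}

The proof is in Appendix \ref{app:sym}. The assumption $X\ge1$ is necessary. For $X=0$ and $K\ge2$, the symmetric capacity is exactly $1-T/N$ \cite{SJS,WS}, so there is no excess.

\subsubsection{Share Isolation}\label{sec:idea}

We illustrate the idea with $N=4$, $X=1$, $T=2$. Each message is a sum of four shares, labeled $123$, $124$, $134$, $234$ by the servers that hold them. A \emph{block} consists of one answer symbol from each server, and the user adds its four symbols. For each share, the three servers holding it can be sent random coefficient vectors with any prescribed sum, and no two of them learn that sum. The user can therefore privately steer the contribution of every share. This recovers one message symbol per block, for a rate of $1/4$.

To save a symbol, we make Server 1 silent in one block, the \emph{root}. The three shares held by Server 1 are left out of the root, so their contributions must come from elsewhere. Let $x_k,y_k,w_k$ be the first coordinates of shares $123,124,134$ of $W_k$. For every $k$ we request two more blocks, whose contents on the listed shares are fixed in advance.
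\[
\begin{array}{c|c|cccc}
\text{Block}&\text{Shares}&\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Server 4}\\\hline
\text{root}&123,\,124,\,134&0&0&0&0\\
b_k&123,\,124&-x_k-y_k&x_k+y_k&0&0\\
b_k'&123,\,134&-w_k&0&w_k&0
\end{array}
\]
Unlisted shares are steered as before. To the sum of the root, the user adds the symbol of Server 2 in $b_\theta$ and the symbol of Server 3 in $b'_\theta$. Server 2 does not hold share $134$, and Server 3 does not hold share $124$. Hence the three missing shares contribute exactly $x_\theta+y_\theta+w_\theta$. Steering share $234$ in the root completes the first symbol of $W_\theta$.

Each new block must also deliver a message symbol. Its listed shares sum to zero, so it has the same problem as the root, but for two shares instead of three. Repeating the step leaves $4K^2$ blocks, each lacking a \emph{single} share.

A single share is ordinary replicated data on three servers. For such data, the scheme of \cite{SJT} recovers $3^K$ symbols from only $3^K-2^K$ blocks. The share can therefore be absent from a fraction $(2/3)^K$ of the blocks at no loss. In total, one symbol is saved among $O(K^2(3/2)^K)$ blocks.

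\section{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

Fix distinct $\alpha_1,\dots,\alpha_N\in\F$, and let $\bP$ be the $E\times N$ Vandermonde matrix with entries $P_{in}=\alpha_n^{i-1}$. Any $E$ of its columns are linearly independent.

\begin{lemma}\label{lem:mds}
Let $\cT\subset\cM$ with $|\cT|=T$. There is an invertible $M\times M$ matrix that maps $\bU_\cM$ to $\left[\begin{smallmatrix}\bU_\cT\\ \bP\bU\end{smallmatrix}\right]$ for every $\bU$ supported on $\cM$. In particular, every choice of $\bU_\cT$ and $\bP\bU$ arises from exactly one such $\bU$.
\end{lemma}
\begin{proof}
List the elements of $\cT$ first. The matrix of the map is then block triangular. Its diagonal blocks are the identity and the $E$ columns of $\bP$ indexed by $\cM\setminus\cT$.
\end{proof}

For each $n\in\cM$, apply the lemma with some $\cT\ni n$ to fix a column vector $\mathbf v_{\cM,n}$ that is supported on $\cM$, has $n$th entry $1$, and satisfies $\bP\mathbf v_{\cM,n}=0$.

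\subsection{Storage and Answers}

Independently for each $k$, choose shares $Z_{k,\cM}\in\F^L$, one for each $\cM$, uniformly subject to
\begin{equation}
\sum_{\cM}Z_{k,\cM}=W_k .
\end{equation}
Server $n$ stores all $Z_{k,\cM}$ with $n\in\cM$. A set $\mathcal X$ of $X$ servers holds none of the shares with $\cM=[N]\setminus\mathcal X$. All other shares are jointly uniform and independent of the messages. So the storage is $X$-secure.

The download is divided into blocks. For every block $b$ and every pair $(k,\cM)$, the user chooses an $N\times L$ matrix $\bU^{k,\cM}(b)$ supported on $\cM$, with rows $\bu^{k,\cM}_n(b)$. The query $Q_n$ consists of row $n$ of all these matrices. In block $b$, Server $n$ returns
\begin{equation}\label{eq:answer}
a_n(b)=\sum_{k\in[K]}\ \sum_{\cM\ni n}\bu_n^{k,\cM}(b)\,Z_{k,\cM}.
\end{equation}

Each block $b$ has $E$ \emph{checks} $d=(b,i)$, $i\in[E]$. For each check the user computes
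\begin{equation}\label{eq:check}
\Phi^\theta_d(a)=\sum_{n\in[N]}P_{in}\,a_n(b)+\Gamma_d^\theta(a),
\end{equation}
where $\Gamma^\theta_d(a)$ is a sum of symbols from other blocks, specified below. These linear forms can also be applied to the array of row vectors $\bu^{k,\cM}=(\bu^{k,\cM}_n(b))_{n,b}$.

We take $L$ to be the number of checks and index the message coordinates by checks. Let $\be_d$ be the unit row vector of coordinate $d$. We will choose the queries so that
\begin{equation}\label{eq:goal}
\Phi_d^\theta(\bu^{k,\cM})=\delta_{k\theta}\,\bg_d\qquad\text{for all }d,k,\cM,
\end{equation}
where the vectors $\bg_d$ form a basis of $\F^{1\times L}$ and do not depend on $\cM$. Then \eqref{eq:answer} gives
\[
\Phi_d^\theta(a)=\sum_\cM\bg_dZ_{\theta,\cM}=\bg_dW_\theta .
\]
The basis is determined by $\theta$ and the queries, so this proves correctness.

\subsection{Trees and Cubes}\label{sec:structure}

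Every block $b$ has a \emph{class} $\cJ_b\subseteq[N]$, and each of its checks $d$ has class $\cJ_d=\cJ_b$. A block or check is \emph{inner for} $\cM$ if its class is contained in $\cM$, and \emph{outer for} $\cM$ otherwise. The blocks and their classes do not depend on $\theta$.

\paragraph{Trees.} Start with a root block of class $\{1\}$. A block of the tree is \emph{internal} if its class has fewer than $M$ elements, and is a \emph{leaf} if its class has $M$ elements. For each check $d$ of an internal block, fix a set $\cN_d$ of $X+1$ servers outside $\cJ_d$. This is possible because $N-|\cJ_d|\ge X+1$. Since each $\cM$ omits only $X$ servers,
\begin{equation}\label{eq:hit}
\cN_d\cap\cM\neq\emptyset\qquad\text{for every }\cM\supseteq\cJ_d.
\end{equation}
For each $k\in[K]$ and $n\in\cN_d$, create a new child block $b(d,k,n)$ of class $\cJ_d\cup\{n\}$. Define
\begin{equation}\label{eq:gammatree}
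\Gamma_d^\theta(a)=\sum_{n\in\cN_d}a_n\big(b(d,\theta,n)\big).
\end{equation}
Each internal block has $\beta$ children, and the leaves are at depth $M-1$. Take $T^K$ identical disjoint copies of this tree, indexed by $[T]^K$.

\paragraph{Cubes.} Consider one leaf, and write its class as $\{m_1<\dots<m_M\}$. Its copies are indexed by $[T]^K$. Add $M^K-T^K$ new blocks of the same class, so that the whole family is indexed by $[M]^K$. We call this family a \emph{cube} $\cC$, and we build one cube for each of the $\beta^{M-1}$ leaves. Put
\[
\cC_k=\{z\in[M]^K: z_k>T\},\qquad |\cC_k|=EM^{K-1}.
\]
No leaf belongs to any $\cC_k$. Let $z^{\theta\to j}$ be $z$ with coordinate $\theta$ replaced by $j$. For the checks of all blocks of the cube, including the leaves, define
\begin{equation}\label{eq:gammacube}
\Gamma^\theta_{(z,i)}(a)=
\begin{cases}
0,& z_\theta>T,\\
a_{m_t}\big(z^{\theta\to T+i}\big),& z_\theta=t\le T.
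\end{cases}
\end{equation}
Let $V_\cC$ be the span of the vectors $\be_d$ over the checks $d$ of $\cC$. Its dimension is $EM^K=M|\cC_k|$.

\paragraph{Order.} Given $\theta$, list first the cube blocks with $z_\theta>T$, then the other cube blocks, and then the internal blocks by decreasing depth. For every check $d$ of a block $b$, the form $\Gamma_d^\theta$ involves only blocks listed before $b$.

\subsection{Queries and Correctness}\label{sec:queries}

The matrices $\bU^{k,\cM}(b)$ are chosen in three steps.

\paragraph{Step 1: Inner tree blocks.} For a tree block $b$ (internal or leaf) that is inner for $\cM$, set
\begin{equation}\label{eq:public}
\bU^{k,\cM}(b)=
\begin{cases}
\mathbf v_{\cM,n}\,\be_d,&\text{if } b=b(d,k,n)\text{ and }n=\min(\cN_d\cap\cM),\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
These matrices are deterministic, do not depend on $\theta$, and satisfy $\bP\bU^{k,\cM}(b)=0$.

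Set $\bg_d=\be_d$ for every check $d$ of an internal block, and suppose $d$ is inner for $\cM$. When \eqref{eq:gammatree} is applied to $\bu^{k,\cM}$, the terms with $n\notin\cM$ vanish because all matrices are supported on $\cM$. For $n\in\cM$, the block $b(d,\theta,n)$ is inner for $\cM$, so its matrix is given by \eqref{eq:public}. Its $n$th row is $\be_d$ if $k=\theta$ and $n=\min(\cN_d\cap\cM)$, and is zero otherwise. By \eqref{eq:hit},
\begin{equation}\label{eq:supply}
\Gamma_d^\theta(\bu^{k,\cM})=\delta_{k\theta}\,\be_d .
\end{equation}
The first term of \eqref{eq:check} is zero, so \eqref{eq:goal} holds for $d$ and $\cM$.

\paragraph{Step 2: The other inner cube blocks.} A cube $\cC$ is inner only for its own class $\cM$. Treat each pair $(\cC,k)$ with independent randomness. If $z$ is neither a leaf nor in $\cC_k$, set $\bU^{k,\cM}(z)=0$. Together with Step 1 this gives
\begin{equation}\label{eq:quiet}
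\bP\bU^{k,\cM}(z)=0\qquad\text{for all }z\notin\cC_k.
\end{equation}
It remains to choose the $M|\cC_k|$ rows $\bu_n^{k,\cM}(z)$ with $n\in\cM$ and $z\in\cC_k$.

\begin{lemma}\label{lem:cube}
These rows can be chosen at random so that the following hold.
\begin{enumerate}
\item[(a)] If $k=\theta$, the vectors $\bg_d\triangleq\Phi_d^\theta(\bu^{\theta,\cM})$, over the checks $d$ of $\cC$, always form a basis of $V_\cC$.
\item[(b)] If $k\ne\theta$, then $\Phi_d^\theta(\bu^{k,\cM})=0$ for all checks $d$ of $\cC$.
\item[(c)] In both cases, for every $\cT\subset\cM$ of size $T$, the rows with $n\in\cT$ form a uniformly random tuple of $T|\cC_k|$ linearly independent vectors of $V_\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=\theta$, let the rows be a uniformly random ordered basis of $V_\cC$. Then (c) is immediate. The checks of a block $z\in\cC_\theta$ give the rows of $\bP\bU^{\theta,\cM}(z)$. By \eqref{eq:gammacube} and \eqref{eq:quiet}, a check $(z,i)$ with $z_\theta=t\le T$ gives $\bu_{m_t}^{\theta,\cM}(z^{\theta\to T+i})$. The map $(z,i)\mapsto(z_\theta,z^{\theta\to T+i})$ is a bijection from these latter checks onto $[T]\times\cC_\theta$. Hence the vectors $\bg_d$ consist, for each $z\in\cC_\theta$, of rows $m_1,\dots,m_T$ of $\bU^{\theta,\cM}(z)$ and the rows of $\bP\bU^{\theta,\cM}(z)$. Lemma \ref{lem:mds} now gives (a).

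Let $k\ne\theta$. For $z\notin\cC_k$, the block $z^{\theta\to T+i}$ is neither a leaf nor in $\cC_k$, so its matrix is zero. With \eqref{eq:quiet}, this proves (b) for the checks of such $z$.

The checks of blocks in $\cC_k$ involve only blocks in $\cC_k$. Let $\Sigma$ be the space of scalar arrays $(x_n(z))_{n\in\cM,\,z\in\cC_k}$ on which all these checks vanish, where $x_n(z)=0$ for $n\notin\cM$. For any $\cT\subset\cM$ of size $T$, every assignment of the entries with $n\in\cT$ extends to exactly one element of $\Sigma$. To see this, apply Lemma \ref{lem:mds} first to the blocks with $z_\theta>T$, and then to the remaining blocks, whose terms $\Gamma_d^\theta$ are by then fixed.

Let the columns of $\mathbf G$ be a basis of $\Sigma$. We have just shown that $\mathbf G$ has $T|\cC_k|$ columns, and that its rows with $n\in\cT$ form an invertible matrix. Let $\mathbf V$ be a uniformly random matrix with $T|\cC_k|$ linearly independent rows in $V_\cC$, and take the required rows to be those of $\mathbf{GV}$. Each column of $\mathbf{GV}$ lies in $\Sigma$, which completes (b). Left multiplication by a fixed invertible matrix preserves the distribution of $\mathbf V$, which gives (c).
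\end{proof}

All the $\bg_d$ are now defined. They form a basis of $\F^{1\times L}$, because they consist of the unit vectors of the checks of internal blocks and a basis of each $V_\cC$. Equation \eqref{eq:goal} holds whenever $d$ is inner for $\cM$, whatever is chosen in Step 3.

\paragraph{Step 3: Outer blocks.} Go through the blocks in the order of Section \ref{sec:structure}. For block $b$, each $k$, and each $\cM$ for which $b$ is outer, use fresh randomness to choose $\bU^{k,\cM}(b)$ uniformly among the matrices supported on $\cM$ that satisfy
\begin{equation}\label{eq:steer}
\sum_{n}P_{in}\,\bu_n^{k,\cM}(b)=\delta_{k\theta}\,\bg_{(b,i)}-\Gamma^\theta_{(b,i)}(\bu^{k,\cM}),\qquad i\in[E].
\end{equation}
The right side has already been determined, and solutions exist by Lemma \ref{lem:mds}. This gives \eqref{eq:goal} in all remaining cases. Hence the scheme decodes without error.

\subsection{Privacy and Rate}\label{sec:privacy}

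Fix a set $\cT$ of $T$ servers and a value of $\theta$. For each $\cM$, enlarge $\cT\cap\cM$ to a $T$-element subset $\cT_\cM$ of $\cM$. The rows indexed by $\cT_\cM$ of all matrices $\bU^{k,\cM}(b)$ determine $Q_\cT$. It suffices to show that their joint distribution does not depend on $\theta$.

The step in which a given matrix is chosen does not depend on $\theta$. The rows from Step 1 are constants. The rows from Step 2 are independent across the pairs $(\cC,k)$, and are either zero or distributed as in Lemma \ref{lem:cube}(c). Neither description involves $\theta$.

In Step 3, Lemma \ref{lem:mds} shows that every value of the rows indexed by $\cT_\cM$ belongs to exactly one solution of \eqref{eq:steer}. These rows are therefore uniform, conditionally on all earlier choices. By the chain rule, all such rows from Step 3 are jointly uniform and independent of Steps 1 and 2, in whatever order they were generated. This proves $T$-privacy.

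The number of blocks is
\[
T^K\sum_{j=0}^{M-2}\beta^j+\beta^{M-1}M^K=T^KB,
\]
so $L=ET^KB$. A root is inner for every $\cM$ containing Server 1, and \eqref{eq:public} assigns it the zero matrix. The symbol of Server 1 in each of the $T^K$ roots is thus identically zero, and is not sent. Hence $D=NT^KB-T^K$, and the rate is $E/(N-1/B)$. \hfill$\square$

\subsection{Example: $(X=1)$ Secure, $(T=2)$ Private Scheme with $N=4$ Servers}

Here $M=3$, $E=1$ and $\bP=(1,1,1,1)$. The first level of the tree was shown in Section \ref{sec:idea}. Consider a cube of class $\cM=\{1,2,3\}$, with $K=2$ and $\theta=1$. Step 2 produces linearly independent combinations $f_1,\dots,f_9$ of the symbols of $Z_{1,\cM}$, and $h_1,\dots,h_6$ of those of $Z_{2,\cM}$. They enter the five non-leaf blocks as follows.
\[
\begin{array}{c|ccc|c}
z&\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Contribution to the check}\\\hline
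(3,1)&f_1&f_2&f_3&f_1+f_2+f_3\\
(3,2)&f_4&f_5&f_6&f_4+f_5+f_6\\
(3,3)&f_7+h_1&f_8+h_2&f_9-h_1-h_2&f_7+f_8+f_9\\
(1,3)&h_3&h_4&-h_1-h_3-h_4&f_7\\
(2,3)&h_5&h_6&-h_2-h_5-h_6&f_8
\end{array}
\]
The checks of the leaves $(1,1),(2,1),(1,2),(2,2)$ receive $f_1,f_2,f_4,f_5$. The nine checks thus carry nine independent combinations, and Step 3 steers the other three shares to the same combinations. Any two of the three servers see six independent coefficient vectors for each message.

For general $K$ we have $B=1+2K+4K^2(3/2)^K$, and the rate is $\frac14\left(1-\frac1{4B}\right)^{-1}$. It exceeds the lower bound $\frac14(1-5^{-K})^{-1}$ of \eqref{eq:old} for all $K\ge5$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By \eqref{eq:upper}, only the lower bound in \eqref{eq:main} remains. Each level of a tree costs a factor of order $K$. We replace the root by a \emph{core}, whose size does not depend on $K$ and whose classes all have at least $E$ elements. At most $M-E=T$ levels are then needed.

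\subsection{The Core}

Let $\fJ$ be the family of subsets of $[N]$ with at least $E$ elements. Define integers $\mu_\cJ$, $\cJ\in\fJ$, recursively by
\begin{equation}\label{eq:mu}
\sum_{\cJ\in\fJ:\ \cJ\subseteq\cI}\mu_\cJ=1\qquad\text{for all }\cI\in\fJ.
\end{equation}
Put $v=\sum_{\cJ\in\fJ}|\mu_\cJ|$ and $s=v|\fJ|$. For each $\cJ\in\fJ$, the core has $v$ blocks and $Ev+\mu_\cJ\ge0$ checks of class $\cJ$. These checks belong to the core as a whole, and core blocks have no checks of their own. By \eqref{eq:mu} with $\cI=[N]$, the core has $s$ blocks and $Es+1$ checks. The one extra check is the source of the gain.

Call a pair $(b,n)$, with $b$ a core block and $n\in[N]$, \emph{admissible} for a core check $d$ if
\begin{equation}\label{eq:admissible}
\cJ_b\subseteq\cJ_d\cup\{n\}.
\end{equation}
Let $\Psi$ be a matrix with rows indexed by the core checks and columns by the pairs $(b,n)$, whose inadmissible entries are zero. Write $\Psi_d(a)=\sum_{b,n}\Psi_{d,(b,n)}\,a_n(b)$.

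\begin{lemma}\label{lem:core}
If $q>\binom NM\binom ME$, then $\Psi$ can be chosen with the following property. For every $\cM$ and every $\cR\subset\cM$ of size $E$, the submatrix with rows $\{d:\cJ_d\not\subseteq\cM\}$ and columns $\{(b,n):\cJ_b\not\subseteq\cM,\ n\in\cR\}$ is square and invertible.
\end{lemma}

The lemma is proved in Appendix \ref{app:core}. Fix such $q$ and $\Psi$. Since $\binom NM\ge N$, the matrix $\bP$ of Section \ref{sec:explicit} exists over this field.

\subsection{The Modified Scheme}

The storage and the answers \eqref{eq:answer} are unchanged. To each core check $d$ we assign a set $\cN_d$:
\begin{itemize}
\item if $|\cJ_d|<M$, any $X+1$ servers outside $\cJ_d$;
\item if $|\cJ_d|=M$, one server in $\cJ_d$;
\item if $|\cJ_d|>M$, the empty set.
\end{itemize}
Property \eqref{eq:hit} holds in each case, vacuously in the last. Create children $b(d,k,n)$ of class $\cJ_d\cup\{n\}$ for $k\in[K]$ and $n\in\cN_d$. Define $\Gamma_d^\theta$ by \eqref{eq:gammatree}, and put
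\[
\Phi_d^\theta=\Psi_d+\Gamma_d^\theta .
\]
Grow a tree from each child as in Section \ref{sec:structure}. Take $T^K$ copies of the core together with its trees, and complete the copies of each leaf to a cube. Again $L$ is the total number of checks. For core checks set $\bg_d=\be_d$.

For all blocks outside the cores, choose the queries by Steps 1--3 of Section \ref{sec:queries}. The checks of these blocks involve no core block, so they satisfy \eqref{eq:goal} as before. The vectors $\bg_d$ still form a basis. Now fix one copy of the core and a pair $(k,\cM)$.

Set $\bU^{k,\cM}(b)=0$ for the core blocks that are inner for $\cM$. Let $d$ be a core check that is inner for $\cM$. By \eqref{eq:admissible}, every pair $(b,n)$ admissible for $d$ has $n\notin\cM$ or $\cJ_b\subseteq\cM$. Hence $\Psi_d(\bu^{k,\cM})=0$. The derivation of \eqref{eq:supply} used only \eqref{eq:hit}, \eqref{eq:gammatree} and \eqref{eq:public}, so it applies to $d$. This gives \eqref{eq:goal} for $d$.

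Finally, use fresh randomness to choose the rows $\bu_n^{k,\cM}(b)$, for $n\in\cM$ and all outer core blocks $b$, jointly uniformly among the solutions of
\begin{equation}\label{eq:coresteer}
\Psi_d(\bu^{k,\cM})=\delta_{k\theta}\,\be_d-\Gamma_d^\theta(\bu^{k,\cM})\qquad\text{for all core checks $d$ outer for }\cM.
\end{equation}
The right sides are already fixed. Let $\cT_\cM\subset\cM$ have size $T$, and apply Lemma \ref{lem:core} with $\cR=\cM\setminus\cT_\cM$. It shows that every value of the rows with $n\in\cT_\cM$ extends to exactly one solution of \eqref{eq:coresteer}. So solutions exist, which completes \eqref{eq:goal}. It also follows that the rows with $n\in\cT_\cM$ are uniform conditionally on all earlier choices. The privacy argument of Section \ref{sec:privacy} therefore applies, with these rows counted as part of Step 3.

\subsection{Rate}

Below a core check there are at most $T$ levels, and level $j$ has at most $\beta^j$ blocks. As $\beta\ge2$, this is at most $2\beta^T$ blocks in all. Each of them gives rise to $T^K$ blocks of the scheme if it is internal, and to $M^K$ if it is a leaf. The total number $n_B$ of blocks thus satisfies
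\[
n_B\le sT^K+2(Es+1)\beta^TM^K\le3(Es+1)\beta^TM^K.
\]
Each copy of the core has one extra check, so $L=En_B+T^K$, while $D=Nn_B$. Therefore
\begin{equation}
\frac LD=\frac EN+\frac{T^K}{Nn_B}\ge C_\infty+\frac{c}{K^T}\,\rho^K,\qquad c=\frac{1}{3N(Es+1)\big((X+1)E\big)^T}.
\end{equation}
The number $s$ depends only on $N$ and $E$. This proves \eqref{eq:main}, and taking logarithms gives \eqref{eq:exponent}. \hfill$\square$

\section{Conclusion}

For fixed $X,T\ge1$ and $N>X+T$, the capacity of XSTPIR approaches $1-(X+T)/N$ with exponent exactly $\log((N-X)/T)$, with or without symmetric security. The remaining factor $K^T$ arises because each level of a tree prepares a fixed request for every message. We have not determined whether this factor can be removed in general, nor the exact capacity for finite $K$. Another question is whether the same exponent is always attainable when each server stores only $KL$ symbols, as it does under cross subspace alignment.

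\appendix

\section{Proof of Lemma \ref{lem:core}}\label{app:core}

Fix $\cM$ and $\cR\subset\cM$ with $|\cR|=E$. For $\cI\supseteq\cR$, let
\[
\fJ_\cI=\{\cJ\in\fJ:\cJ\cup\cR=\cI\},\qquad\sigma_\cI=\sum_{\cJ\in\fJ_\cI}\mu_\cJ .
\]
By \eqref{eq:mu}, $\sum_{\cR\subseteq\cI'\subseteq\cI}\sigma_{\cI'}=1$ for every $\cI\supseteq\cR$. Induction on $|\cI|$ gives $\sigma_\cR=1$ and $\sigma_\cI=0$ for $\cI\ne\cR$. The classes not contained in $\cM$ are partitioned by the families $\fJ_\cI$ with $\cI\not\subseteq\cM$, and each such $\cI$ differs from $\cR$.

Fix one such $\cI$. Form a bipartite graph with the checks whose class is in $\fJ_\cI$ on one side, and the pairs $(b,n)$ with $\cJ_b\in\fJ_\cI$ and $n\in\cR$ on the other. Join each check to its admissible pairs. Both sides have $Ev|\fJ_\cI|$ vertices, because $\sigma_\cI=0$.

We verify Hall's condition. Take a nonempty set of checks, and let $\mathfrak F\subseteq\fJ_\cI$ be the set of their classes. The number of these checks is at most
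\[
Ev|\mathfrak F|+\sum_{\cJ\in\mathfrak F}\mu_\cJ .
\]
Their neighbors include all $Ev|\mathfrak F|$ pairs with $\cJ_b\in\mathfrak F$. If $\mathfrak F=\fJ_\cI$, the sum is zero and the condition holds.

Otherwise, note that every member of $\fJ_\cI$ can be enlarged to $\cI$ within $\fJ_\cI$, by adding elements of $\cR$ one at a time. So $\fJ_\cI$ is connected under such steps, and some $\cJ\in\mathfrak F$ and $\cJ'\in\fJ_\cI\setminus\mathfrak F$ differ in a single element $n\in\cR$. Then $\cJ'\subseteq\cJ\cup\{n\}$, and the $v$ pairs $(b,n)$ with $\cJ_b=\cJ'$ are further neighbors. Since $\sum_{\cJ\in\mathfrak F}\mu_\cJ\le v$, the condition holds again. Hence the graph has a perfect matching.

Taking the union of these matchings over $\cI$ shows that the submatrix in the lemma is square and has a perfect matching of admissible entries. Regard the admissible entries of $\Psi$ as distinct indeterminates. Different matchings give different monomials, so the determinant of the submatrix is a nonzero polynomial over $\F$, of degree at most one in each indeterminate. The product of these determinants over the $\binom NM\binom ME$ pairs $(\cM,\cR)$ is nonzero and has degree less than $q$ in each indeterminate. It is therefore nonzero at some point with coordinates in $\F$, and that point is the required $\Psi$. \hfill$\square$

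\section{Proof of Corollary \ref{cor:sym}}\label{app:sym}

The upper bound holds because $C_{\rm sym}\le C$. For achievability, take either scheme, and let $\Phi^\theta$ be the $L\times D$ matrix of its checks, acting on the downloaded symbols. This matrix is determined by $\theta$.

We claim that for every $\cT$ of size $T$, the columns of $\Phi^\theta$ belonging to servers outside $\cT$ have rank $L$. In the order of Section \ref{sec:structure}, with any cores placed last, these columns form a block triangular matrix. It suffices to show that each diagonal block has full row rank. There are $X+E\ge E+1$ servers outside $\cT$. Thus every block outside the cores retains at least $E$ columns of $\bP$, even a root whose first symbol is not sent.

For a core, suppose that a combination $\sum_d\lambda_d\Psi_d$ vanishes on all columns $(b,n)$ with $n\notin\cT$. Take $\cR\subseteq[N]\setminus\cT$ of size $E$ and any $\cM\supset\cR$. On the columns listed in Lemma \ref{lem:core}, the checks inner for $\cM$ are zero by \eqref{eq:admissible}, and the outer checks are linearly independent. So $\lambda_d\ne0$ forces $\cJ_d\subseteq\cM$. Since $M<N$, the intersection of all $\cM\supset\cR$ is $\cR$, and hence $\lambda_d\neq0$ forces $\cJ_d=\cR$. There are at least two choices of $\cR$, so every $\lambda_d$ is zero. This proves the claim.

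It follows that $\ker\Phi^\theta$ has dimension $D-L$, and that any values at the coordinates of $T$ servers extend to a vector of this kernel.

We now mask the answers with common randomness, as is usual in symmetric PIR \cite{SJS,WS}. Every server additionally stores the same uniform vector $Y\in\F^{D-L}$, independent of the shares. This preserves $X$-security. With fresh randomness, the user draws a $D\times(D-L)$ matrix $\mathbf F$ whose columns are a uniformly random ordered basis of $\ker\Phi^\theta$. Each server is sent the rows of $\mathbf F$ that correspond to its answer symbols, and the answer vector becomes $a+\mathbf FY$. Since $\Phi^\theta\mathbf F=0$, decoding and rate are unchanged.

For privacy, write $\mathbf F=\mathbf F_0\mathbf V$, where $\mathbf F_0$ is a fixed basis matrix of the kernel and $\mathbf V$ is uniform among invertible matrices. By the extension property, the rows of $\mathbf F_0$ belonging to $T$ servers are linearly independent. The corresponding rows of $\mathbf F$ are therefore uniform among matrices of that size with full row rank. This holds for every $\theta$, independently of the other parts of the query, so the scheme remains $T$-private.

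Finally, given $\theta$, the queries and all shares, the vector $a+\mathbf FY$ is uniform on
\[
\{x\in\F^D:\ \Phi^\theta_d(x)=\bg_dW_\theta\text{ for all }d\}.
\]
This set is determined by $\theta$, the queries and $W_\theta$. Hence \eqref{eq:sym} holds. \hfill$\square$

\end{document}
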